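# A Short Proof of Approximate Controllability for Fractional Nonlocal Delay Systems with Compact Semigroup and Bounded Continuous Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debbouche and Torres stated in 2013 that a fractional nonlocal delay system with a compact semigroup and bounded nonlinear terms is approximately controllable whenever the associated linear system is. We give a short proof of this statement, and of its converse, for all orders $0<\alpha<1$. We assume, as their proof tacitly does, that the nonlinear terms are defined and continuous on the space of continuous trajectories. The order $\alpha=1$ is included when the nonlocal term has relatively compact range. Counterexamples show that none of these provisos can simply be omitted. The proof uses finitely many fixed controls, one orthogonal projection and one application of Schauder's theorem.

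**Keywords:** approximate controllability; fractional evolution equation; nonlocal condition; delayed controls; compact semigroup.

## 1 Introduction

This note deals with the control system

$$
{}^{C}D^{\alpha}_{t}u(t)+Au(t)=F\big(t,A_1(t)u(\delta_1(t)),\dots,A_p(t)u(\delta_p(t))\big)+\sum_{j=1}^{q}B_j(t)\mu(\sigma_j(t)) \tag{1}
$$

on $J=[0,a]$, together with the nonlocal condition

$$
{}^{L}D^{1-\alpha}_{t}[u(0)-u_0]=h[u(t)]. \tag{2}
$$

Here $0<\alpha\le1$, and the derivatives are those of Caputo and Riemann–Liouville. The state $u$ and the control $\mu$ have values in Hilbert spaces $H$ and $U$. The operator $-A$ generates a uniformly bounded $C_0$-semigroup $Q(t)$ on $H$. Each $A_i(t)$ is closed with domain $S_i\supset D(A)$, and each $B_j(t):U\to H$ is bounded. The delays $\delta_i,\sigma_j$ are continuous, with values in $[0,t]$ at time $t$. Solutions are understood in the mild sense of Definition 2.1. Deleting $F$ from (1), while keeping (2), gives the *associated linear system*.

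Debbouche and Torres (2013) introduced this problem. Their main result, Theorem 3.3, says that approximate controllability passes from the linear system to (1)–(2) when $Q(t)$ is compact, $F$ is bounded and continuous, and $h$ is bounded. The statement needs three provisos:

1. The term containing $F$ is defined for all $u\in C(J,H)$ and depends continuously on $u$.
2. The map $h$ is continuous.
3. If $\alpha=1$, then $h$ has relatively compact range.

The original proof relies on these when it treats its fixed point map as a completely continuous operator on $C(J,H)$. Section 4 shows that the statement becomes false if any one of them is omitted. We therefore prove the theorem with these provisos and with no other addition.

The original argument follows the resolvent method of Bashirov and Mahmudov (1999), Mahmudov (2003) and Sakthivel et al. (2011). One regularizes the controllability Gramian, solves a fixed point problem for each value of the parameter, and passes to the limit by weak compactness. The variational method, used by Mahmudov (2017) for nonlocal problems with $\alpha>1/2$, instead studies how the minimizer of a dual functional depends on the trajectory. Bashirov and Ghahramanlou (2014) avoid fixed points by changing the control on a short final interval. This requires controllability on all such intervals, and it requires the past to be unaffected by the change, which (2) does not guarantee.

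Closest to our approach is the work of Seidman (1987) and Naito and Seidman (1991) on the invariance of reachable sets. From them we take the idea of freezing the nonlinearity, steering the resulting affine system, and closing the loop by compactness. Related theorems on operators with dense range are due to Joshi and Sukavanam (1990) and Leiva et al. (2013). Jha and George (2025) apply the first of these to fractional nonlocal systems, using a range inclusion and a single-valued solution map. Finite-rank approximate right inverses are also a known device; see, for instance, Kuksin et al. (2020). We claim no novelty for these general principles.

Our aim is to reduce the whole proof to two elementary observations. First, the uncontrolled part of a trajectory stays in one compact set, because its integral kernels are limits of sums of product kernels. Second, a compact subset of $H$ lies close to the span of finitely many states reachable by the linear part, and orthogonal projection onto that span selects the control. No Gramian, adjoint, minimization, weak limit, equicontinuity estimate or uniqueness theorem is needed.

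The control map is only required to be linear. This matters here, since the Gramian of Debbouche and Torres (2013) does not depend on the delays $\sigma_j$, and their Hölder estimates require $\alpha>1/2$.

Section 2 fixes the definitions. Section 3 proves the main theorem and then adapts the argument, for $\alpha<1$ and under additional assumptions, to unbounded $A_i(t)$ of lower order than $A$. Section 4 contains an application and the counterexamples.

## 2 Preliminaries

Measurability is strong measurability, and integrals are Bochner integrals. For a Banach space $Y$, let $\mathcal K(H,Y)$ be the Banach space of compact linear operators from $H$ to $Y$, and put $\mathcal K(H)=\mathcal K(H,H)$.

For $0<\alpha<1$, the function

$$
\zeta_\alpha(\theta)=\sum_{n=0}^\infty\frac{(-\theta)^n}{n!\,\Gamma(1-\alpha-\alpha n)},\qquad\theta\ge0,
$$

is a probability density with finite first moment (Mainardi et al., 2010). Following El-Borai (2002) and Zhou and Jiao (2010), set

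$$
S_\alpha(t)=\int_0^\infty\zeta_\alpha(\theta)Q(t^\alpha\theta)\,d\theta,\qquad
T_\alpha(t)=\alpha\int_0^\infty\theta\zeta_\alpha(\theta)Q(t^\alpha\theta)\,d\theta. \tag{3}
$$

For $0<t\le a$, let

$$
k(t)=t^{\alpha-1}T_\alpha(t),\qquad \omega(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},
$$

and extend both by zero to $\mathbb R$. Write $(I^{1-\alpha}g)(t)=\int_0^t\omega(t-s)g(s)\,ds$. For $\alpha=1$, take $S_1=T_1=Q$ and $I^0g=g$.

We denote the term containing $F$ in (1) by $f(t,u)$, and the right-hand side of (2) by $h(t,u)$. In both, $u$ is the whole trajectory. This covers both $h(u)$ and $h(u(t))$ as readings of (2). Fix $u_0\in H$ and the integration constant $v_0\in H$ associated with (2), and define

$$
(Nu)(t)=S_\alpha(t)\Big[u_0+v_0+\big(I^{1-\alpha}h(\cdot,u)\big)(t)\Big]+\int_0^tk(t-s)f(s,u)\,ds, \tag{4}
$$

$$
(L\mu)(t)=\sum_{j=1}^q\int_0^tk(t-s)B_j(s)\mu(\sigma_j(s))\,ds. \tag{5}
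$$

A square integrable Borel function $\mu:J\to U$ is *admissible* if each $B_j(\cdot)\mu(\sigma_j(\cdot))$ is measurable, the integrals in (5) exist for all $t$, and $L\mu\in C(J,H)$. The admissible controls form a vector space $\mathcal U$, and $L$ is linear on it.

**Definition 2.1** (Debbouche and Torres, 2013). A *mild solution* of (1)–(2) with control $\mu\in\mathcal U$ is a function $u\in C(J,H)$ such that $Nu$ is defined and

$$
u=Nu+L\mu .
$$

**Definition 2.2.** The system is *approximately controllable* on $J$ if the values $u(a)$ of its mild solutions, as $\mu$ ranges over $\mathcal U$, are dense in $H$.

**Remark 1.** Admissibility only asks that the control term be meaningful and continuous, which is not automatic for $L^2$ controls when $\alpha\le1/2$. Theorem 3.3 uses nothing about the controls except that $L:\mathcal U\to C(J,H)$ is linear. It therefore holds for any other vector space of controls with this property.

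We use Schauder's theorem in the following form (Granas and Dugundji, 2003): *a continuous map of a Banach space into a compact subset of itself has a fixed point.*

## 3 Main results

Our hypotheses are as follows.

- **(H₁)** $Q(t)$ is compact for every $t>0$.
- **(H₂)** $f:J\times C(J,H)\to H$ is bounded, measurable in $t$ and continuous in $u$.
- **(H₃)** $h:J\times C(J,H)\to H$ is bounded, measurable in $t$ and continuous in $u$.
- **(H₄)** If $\alpha=1$, the functions $h(\cdot,u)$ all lie in one compact subset of $C(J,H)$.

They follow from the hypotheses of Debbouche and Torres (2013) and the three provisos. For example, (H₂) holds if $F$ is bounded and continuous, each $A_i(t)$ is a bounded operator, and each $A_i(\cdot)x$ is measurable. If $h$ does not depend on $t$, then (H₄) is exactly the third proviso.

**Lemma 3.1.** *Let $Y$ be a Banach space, and let $t\mapsto G(t,\cdot)$ be continuous from $J$ to $L^1(J,\mathcal K(H,Y))$. Then*

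$$
(\Lambda_Gg)(t)=\int_0^aG(t,s)g(s)\,ds
$$

*defines a compact operator $\Lambda_G:L^\infty(J,H)\to C(J,Y)$.*

*Proof.* The function $\Lambda_Gg$ is continuous, and $\|\Lambda_G\|\le\max_t\|G(t,\cdot)\|_{L^1}$. Interpolate $G$ linearly in $t$ on a fine partition of $J$, and approximate its values at the nodes by simple functions. This approximates $G$, in the norm on the right, by finite sums of kernels $\varphi(t)\mathbf 1_E(s)K$, with $\varphi$ scalar and continuous and $K$ compact. Each such kernel gives the compact operator $g\mapsto\varphi(\cdot)K\int_Eg$. Thus $\Lambda_G$ is a norm limit of compact operators. ∎

**Theorem 3.2.** *Under (H₁)–(H₄), $N$ maps $C(J,H)$ continuously into a compact subset of $C(J,H)$. Consequently, (1)–(2) has a mild solution for every admissible control.*

*Proof.* For $t\ge\tau>0$ we have $Q(t)=Q(t-\tau)Q(\tau)$. Since strong continuity is uniform on compact sets, $Q$ is norm continuous on $(0,\infty)$. Hence, for $t>0$, the integrals (3) converge in $\mathcal K(H)$. By dominated convergence, $S_\alpha$ and $T_\alpha$ are bounded and continuous from $(0,a]$ to $\mathcal K(H)$, and $S_\alpha(\cdot)x$ is continuous on $J$ for every $x\in H$. In particular, $k\in L^1(\mathbb R,\mathcal K(H))$.

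Let $\alpha<1$. Translation is continuous in $L^1$, so the kernels

$$
G_1(t,s)=\omega(t-s)S_\alpha(t),\qquad G_2(t,s)=k(t-s)
$$

satisfy the hypothesis of Lemma 3.1 with $Y=H$. For $G_1$ at $t=0$, this follows from $\|G_1(t,\cdot)\|_{L^1}=O(t^{1-\alpha})$. Now

$$
Nu=S_\alpha(\cdot)(u_0+v_0)+\Lambda_{G_1}h(\cdot,u)+\Lambda_{G_2}f(\cdot,u), \tag{6}
$$

and $f$ and $h$ are bounded. So $N$ has relatively compact range. If $\alpha=1$, the middle term of (6) is replaced by $Q(\cdot)h(\cdot,u)$, which stays in a compact set by (H₄).

If $u_n\to u$, then $(Nu_n)(t)\to(Nu)(t)$ for every $t$, by dominated convergence in (4). The relatively compact sequence $(Nu_n)$ thus has $Nu$ as its only limit point, so $N$ is continuous. The last assertion is Schauder's theorem for $u\mapsto Nu+L\mu$. ∎

We come to the main theorem. The result of Debbouche and Torres is the implication (a) ⇒ (c).

**Theorem 3.3.** *Under (H₁)–(H₄), the following are equivalent:*

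- *(a) the associated linear system is approximately controllable on $J$;*
- *(b) the subspace $R=\{(L\mu)(a):\mu\in\mathcal U\}$ is dense in $H$;*
- *(c) the system (1)–(2) is approximately controllable on $J$.*

*Proof.* The linear system is the case $f=0$, and (b) does not involve $f$. It is therefore enough to show that (b) and (c) are equivalent.

*Step 1: (c) implies (b).* Let $y\perp R$. Every mild solution satisfies $\langle u(a),y\rangle=\langle(Nu)(a),y\rangle$, and $N$ has bounded range. So $\langle\cdot,y\rangle$ is bounded on a dense subset of $H$, which forces $y=0$.

*Step 2: (b) implies (c).* Fix a target $u_a\in H$ and $\varepsilon>0$, and put

$$
d(u)=u_a-(Nu)(a).
$$

By Theorem 3.2, the range of $d$ is relatively compact. By (b), it is covered by finitely many open balls of radius $\varepsilon$ with centres in $R$. Let $e_1,\dots,e_n$ be an orthonormal basis of the span of these centres, and let $P$ be the orthogonal projection onto that span. Then

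$$
\|d(u)-Pd(u)\|<\varepsilon\qquad\text{for all }u\in C(J,H). \tag{7}
$$

Since $e_l\in R$, there are controls $\mu_l\in\mathcal U$ with $(L\mu_l)(a)=e_l$. Define

$$
\psi(u)=Nu+\sum_{l=1}^n\langle d(u),e_l\rangle\,L\mu_l .
$$

This is $N$ followed by a continuous affine map, so $\psi$ is continuous and has relatively compact range. By Schauder's theorem it has a fixed point $u$. This $u$ is a mild solution for the control $\mu=\sum_l\langle d(u),e_l\rangle\mu_l$, and

$$
u_a-u(a)=d(u)-\sum_{l=1}^n\langle d(u),e_l\rangle e_l=d(u)-Pd(u).
$$

By (7), $\|u_a-u(a)\|<\varepsilon$. ∎

The proof of the main theorem is now complete. The next result is a supplement for unbounded $A_i(t)$, where (H₂) may fail. If these operators have lower order than $A$, only the space of trajectories has to change.

**Theorem 3.4.** *Let $0<\alpha<1$ and assume (H₁) and (H₃). Let $F:J\times H^p\to H$ be bounded and continuous, and let $\sup_{j,t}\|B_j(t)\|<\infty$. Let $Y$ be a Banach space continuously embedded in $H$, with $D(A)\subset Y\subset\bigcap_iS_i$, such that*

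$$
\|x\|_Y\le c\,\|x\|^{1-\gamma}\big(\|x\|+\|Ax\|\big)^{\gamma},\qquad x\in D(A), \tag{8}
$$

*for some $c>0$ and $0\le\gamma<1$. Suppose that $u_0+v_0\in Y$ and that $A_i(\cdot)x$ is measurable for all $i$ and all $x\in Y$. If the associated linear system is approximately controllable on $J$, then so is (1)–(2).*

*Proof. Step 1: smoothing.* Both operators in (3) have the form $Z(t)=\int_0^\infty\phi(\theta)Q(t^\alpha\theta)\,d\theta$ with $\phi\in W^{1,1}(0,\infty)$, because the Wright functions $\zeta_\alpha$ and $-\zeta_\alpha'$ decay exponentially (Wright, 1940). Integration by parts gives

$$
t^\alpha AZ(t)x=\phi(0)x+\int_0^\infty\phi'(\theta)Q(t^\alpha\theta)x\,d\theta,\qquad t>0,
$$

first for $x\in D(A)$ and then, as $A$ is closed, for all $x\in H$. Thus $\|AZ(t)\|=O(t^{-\alpha})$. Recall that $Z$ is bounded and continuous from $(0,a]$ to $\mathcal K(H)$. Applying (8) to differences shows that $Z$ is continuous from $(0,a]$ to $\mathcal K(H,Y)$, with norm $O(t^{-\alpha\gamma})$. Hence $k\in L^1(\mathbb R,\mathcal K(H,Y))$, and Lemma 3.1 applies, with values in $Y$, to $tG_1(t,s)$ and $tG_2(t,s)$.

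*Step 2: trajectories.* Let $X$ be the space of all $u\in C(J,H)$ such that $u(0)\in Y$ and $t\mapsto tu(t)$ belongs to $C(J,Y)$. It is a Banach space with norm

$$
\max_t\|u(t)\|+\|u(0)\|_Y+\max_t t\|u(t)\|_Y .
$$

By Step 1, $S_\alpha(\cdot)(u_0+v_0)\in X$. The operators $\Lambda_{G_1}$ and $\Lambda_{G_2}$, whose values vanish at $t=0$, are compact from $L^\infty(J,H)$ to $X$.

Each evaluation $u\mapsto u(t)$ is bounded from $X$ to $Y$, and each $A_i(t):Y\to H$ is bounded by the closed graph theorem. So $f(t,\cdot)$ is defined and continuous on $X$. The function $u\circ\delta_i:J\to Y$ is continuous where $\delta_i>0$ and constant elsewhere, so $f(\cdot,u)$ is measurable. As in Theorem 3.2, formula (6) now shows that $N$ maps $X$ continuously into a compact subset of $X$.

*Step 3: controls.* By Theorem 3.3 with $f=0$, the space $R$ is dense. For $\mu\in\mathcal U$, let $\mu^{(n)}=\mu\mathbf 1_{\{\|\mu\|\le n\}}$. The function $V_n=\sum_jB_j(\cdot)\mu^{(n)}(\sigma_j(\cdot))$ is bounded and measurable, so $L\mu^{(n)}=\Lambda_{G_2}V_n\in X$. By dominated convergence, $(L\mu^{(n)})(a)\to(L\mu)(a)$. Hence the subspace $\{(L\mu)(a):\mu\in\mathcal U,\ L\mu\in X\}$ is dense as well. Step 2 of the proof of Theorem 3.3 now applies, with this subspace in place of $R$ and with $X$ in place of $C(J,H)$. ∎

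## 4 Examples

**Example 4.1.** The following system is modelled on the example of Debbouche and Torres (2013). Let $0<\alpha<1$ and $0<a\le\pi$, and consider

$$
{}^CD_t^\alpha u(x,t)-u_{xx}(x,t)=\sin\big(u_x(x,\sin t)\big)+\sum_{j=1}^q\mu\big(x,\sin(t/j)\big),\qquad 0<x<\pi,
$$

with $u(0,t)=u(\pi,t)=0$. Take $H=U=L^2((0,\pi),\mathbb R)$, and let $A=-\partial_x^2$ on $H^2\cap H_0^1$. In (2), let $u_0\in D(A)$, $v_0=0$ and $h(u)=\sum_{l=1}^mc_l\arctan u(\cdot,t_l)$, with $c_l\in\mathbb R$ and $t_l\in J$.

Hypotheses (H₁) and (H₃) hold, and $F(t,y)=\sin y$ is bounded and continuous. For $A_1=\partial_x$ on $Y=H_0^1(0,\pi)$, the inequality $\|w'\|^2\le\|w\|\,\|w''\|$ on $D(A)$ gives (8) with $\gamma=1/2$.

For the control $\mu(x,t)=\sin nx$, the state $(L\mu)(a)$ is a positive multiple of $\sin nx$. So $R$ is dense, and the linear system is approximately controllable by Theorem 3.3. By Theorem 3.4, so is the semilinear system.

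**Example 4.2** (the provisos cannot be omitted). Let $H=U=\ell^2$, with standard basis $(e_n)_{n\ge1}$, and let $Ae_n=2^{n\alpha}e_n$. Then (H₁) holds. For $0<s\le a$,

$$
Ak(s)e_n=2^n\rho(2^ns)e_n,\qquad \rho(s)=\alpha s^{\alpha-1}\int_0^\infty\theta\zeta_\alpha(\theta)e^{-s^\alpha\theta}\,d\theta>0, \tag{9}
$$

with $\rho(s)=e^{-s}$ if $\alpha=1$. Take $a=2$, $u_0=v_0=0$, $p=1$, $q=2$, and

$$
B_1=-B_2=I,\qquad\sigma_1(t)=t,\qquad\sigma_2(t)=\min\{t,(t+1)/2\},\qquad\delta_1(t)=\min\{t,1\}.
$$

Every $L\mu$ vanishes on $[0,1]$. The control $\mu(t)=2te_n$ produces the forcing term $(t-1)_+e_n$, so $(L\mu)(2)$ is a positive multiple of $e_n$. Hence $R$ is dense.

In each case below, $F$ is bounded and continuous, $h$ is bounded, and $h(L\mu)=0$ for all $\mu$. Thus $L\mu$ solves the linear system, which is therefore approximately controllable. All the hypotheses printed in Debbouche and Torres (2013) hold. Nevertheless, (1)–(2) has no mild solution for any control.

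*(i) An operator $A_1$ of the same order as $A$.* We use the familiar failure of maximal regularity for continuous forcing terms (cf. Baillon, 1980). Let $A_1=A$ and $h=0$. Choose a nonzero continuous function $\varphi\ge0$ on $\mathbb R$, supported in $[1,2]$, and put

$$
F(t,y)=\sum_{n\ge1}n^{-1/2}\varphi\big(2^n(1-t)\big)e_n+(t-1)_+\sin(\|y\|)\,e_1 .
$$

The series converges uniformly, since its terms tend uniformly to zero and at most one is nonzero at each $t$. By (9), a mild solution would satisfy

$$
2^{n\alpha}\langle u(1),e_n\rangle=n^{-1/2}\int_1^2\rho(s)\varphi(s)\,ds .
$$

This sequence is not square summable, so $u(1)\notin D(A)$. Then $A_1u(\delta_1(t))$ is undefined throughout $[1,2]$. This also shows that Theorem 3.4 fails for $\gamma=1$.

*(ii) A discontinuous $h$.* Let $A_1=I$, $F\equiv e_1$ and $w=\int_0^1k(s)e_1\,ds\ne0$. Put $h(u)=e_1$ if $u(1)=w$, and $h(u)=0$ otherwise. A mild solution would satisfy

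$$
u(1)=w+\frac{S_\alpha(1)h(u)}{\Gamma(2-\alpha)} .
$$

Since $S_\alpha(1)e_1\ne0$, both possible values of $h(u)$ lead to a contradiction.

*(iii) A continuous noncompact $h$ when $\alpha=1$.* Keep $A_1$, $F$ and $w$ as in (ii). Following Kakutani (1943), define

$$
\kappa(x)=\big(\sqrt{1-\|y\|^2},\,y_1,y_2,\dots\big),\qquad y=\frac{x}{\max\{1,\|x\|\}} .
$$

This map is continuous and takes values in the unit sphere. It has no fixed point, since a fixed point would be a unit vector with $x=(0,x_1,x_2,\dots)$. Let

$$
h(u)=\min\Big\{1,\frac{\|u(1)-Q(1)u(0)\|}{\|w\|}\Big\}\,\kappa(u(0)).
$$

A mild solution would satisfy $u(0)=h(u)$ and $u(1)-Q(1)u(0)=w$. Hence $u(0)=\kappa(u(0))$, which is impossible.
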